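# Item-Independent Regret for Dynamic Assortment Planning Under Uncapacitated Mixed Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the uncapacitated multinomial logit (MNL) model, a seller who knows none of the $N$ utility parameters can achieve regret $O(\sqrt T)$ with no dependence on $N$. The known proofs rest on the optimality of revenue-ordered assortments. We show that item-independent regret does not need this structure.

We study the random-coefficients logit model. Each item has its own unknown mean utility, and each customer has hidden tastes for $k$ item characteristics, drawn from an unknown distribution. Exponentially many assortments can be optimal, and the static problem is NP-hard. For fixed $k$, bounded total attraction and a bounded exponential moment of the tastes, we give a policy with regret $T^{1/2+o(1)}$ against the best of all $2^N$ assortments, uniformly in $N$. The bound improves to $\tilde O(\sqrt T)$ for Gaussian or latent-class tastes with unknown parameters. The policy observes only sales. Two lower bounds separate the model from MNL: regret $O(\sqrt T)$ is impossible, and without a bound on total attraction the regret is $\Omega(\min\{\sqrt{NT},T\})$.

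**Keywords:** dynamic assortment optimization, mixed logit model, share inversion, regret analysis.

## 1 Introduction

In dynamic assortment planning, a seller shows a subset of $N$ items to each of $T$ customers and learns their preferences from their purchases. Catalogues can be so large that most items never sell during the season. Their utilities then cannot be estimated, and a regret bound that grows polynomially in $N$ says nothing.

Chen, Wang and Zhou [9] showed that the uncapacitated MNL model escapes this difficulty. Its optimal assortment consists of all items whose revenue exceeds a threshold [23], and that threshold is the fixed point of a scalar potential function. A search for the threshold has regret $\Theta(\sqrt T)$ for every $N$.

The MNL model gives all customers the same tastes. Empirical work therefore commonly uses the random-coefficients, or mixed, logit model [5, 16], in which customers differ in how they value price and other characteristics. Two customer types already destroy the threshold structure [21]. This raises the question of whether item-independent regret is a peculiarity of threshold problems.

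We prove that it holds for mixed logit demand. The result has two main features.

1. The $N$ mean utilities are free parameters. They need not be functions of the characteristics, and no gap or separation condition is imposed. The benchmark is the exact optimum over all subsets.
2. The taste distribution is nonparametric, and tastes are never observed. The seller need not distinguish a customer who bought nothing from a period with no customer.

### 1.1 Our results and techniques

**Theorem 1 (informal).** *Fix the number of characteristics, a bound $W$ on the total attraction of the catalogue, and a bound on an exponential moment of the tastes. Some policy has regret $T^{1/2+o(1)}$ uniformly in $N$. For Gaussian or latent-class tastes, some policy has regret $\tilde O(\sqrt T)$. In general, every policy has worst-case regret $\Omega(\sqrt{T\log T})$ and $\Omega(\sqrt{T\min\{N,W,T\}})$.*

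These are statistical results. Our policy is not computationally efficient, and we do not optimize the dependence of the constants on the fixed quantities.

The first difficulty is the number of candidates. Items that rarely sell can be handled by a small family of randomized rules. This leaves about $\sqrt T$ items that need individual decisions, and a union bound over their $2^{\sqrt T}$ subsets is too costly. Here we use the absence of a capacity constraint. Any item can be added or removed, so two nearly optimal assortments with similar aggregate characteristics differ mainly in items of small marginal value. Errors in those items have little effect on revenue.

The second difficulty is that sales confound the mean utilities with the taste distribution. We do not try to separate them. For each candidate distribution, we solve for the utilities that reproduce the observed sales and use them to predict revenues. We prove that these predictions, as functions of the candidate distribution, lie close to a linear space of dimension $T^{o(1)}$. It is then enough to test that many assortments and extrapolate linearly.

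Section 2 reviews earlier work and Section 3 states the model. Section 4 develops the potential function. Sections 5 and 6 give the upper bounds, Section 7 the lower bounds, and Section 8 some open problems. All lemmas are proved in the supplementary material.

## 2 Related work

### 2.1 Dynamic assortment planning

Regret minimization under MNL began with [20, 22]. With a capacity of at most $N/4$, the minimax regret is $\tilde\Theta(\sqrt{NT})$ for $T\ge N$ [1, 8]. At capacity $N/4$, the hard instances of [8] have bounded total attraction. Our upper bounds are therefore false under a capacity constraint.

The closest work is [9]. Peeters and den Boer [18] obtained an anytime item-independent policy for the same model, and [19] treats a continuum of logit products. Both use threshold assortments. For nested logit, the $\sqrt T$ bound of [7] is polynomial in $N$. Contextual MNL bandits [10, 15] avoid $N$ by making every mean utility a linear function of known features. Kallus and Udell [13] allow several customer types, which the seller observes.

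Han, Wang and Chen [12] use unrestricted mixtures of MNL models to force regret of order $\sqrt{N^KT}$ for assortments of a fixed size $K$. Our first lower bound borrows their idea of changing the mixing distribution so that most assortments are unaffected. For the model studied here, we know of no earlier bound that is sublinear in $T$ and free of $N$.

**Table 1.** Regret with $N$ unknown mean utilities. The last two rows fix $k$, $W$ and the moment bound.

| Model | Upper bound | Lower bound |
|---|---|---|
| Capacitated MNL | $\tilde O(\sqrt{NT}+N)$ [1] | $\Omega(\sqrt{NT})$ [8] |
| Uncapacitated MNL | $O(\sqrt T)$ [9] | $\Omega(\sqrt T)$ [9] |
| Uncapacitated mixed logit, latent classes | $\tilde O(\sqrt T)$ (Thm. 3) | $\Omega(\sqrt T)$ (Thm. 4) |
| Uncapacitated mixed logit, general tastes | $T^{1/2+o(1)}$ (Thm. 2) | $\Omega(\sqrt{T\log T})$ (Thm. 4) |

### 2.2 Demand estimation and technical tools

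Recovering mean utilities from market shares by a contraction is due to Berry, Levinsohn and Pakes [5]. The effect of sampling error on this inversion is studied in [6], with a consumer sample that grows with the number of products. In our setting almost all empirical shares may be zero.

We also use barycentric spanners [3], elimination with approximately linear rewards [14], and a multiplicative update similar to Soft-Bayes [17]. Our dimension bound follows the Taylor expansion method for holomorphic maps of infinitely many variables; see [11]. Lemma 4 plays the role of a Bernstein condition in statistical learning [4].

## 3 Model specification

Item $i\in\mathcal N=\{1,\dots,N\}$ has a known revenue $r_i$, known characteristics $z_i\in\mathbb R^k$, and an unknown attraction $v_i\ge0$, the exponential of its mean utility. A customer with taste $\beta\in\mathbb R^k$ chooses by the MNL model with weights $v_ie_i(\beta)$, where $e_i(\beta)=\exp\langle\beta,z_i\rangle$.

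Tastes are independent across periods and are governed by an unknown measure $\mu$. The total mass of $\mu$ is the probability that a customer arrives. In period $t$ the seller offers $S_t\subseteq\mathcal N$ and sees $i_t\in S_t\cup\{0\}$, where $0$ means no sale and

$$
\Pr[i_t=i\mid S_t]=\int\frac{v_ie_i(\beta)}{1+\sum_{j\in S_t}v_je_j(\beta)}\,\mu(d\beta),\qquad i\in S_t .
$$

The MNL model is the case $\mu=\delta_0$. Let $R(S)$ be the expected revenue of $S$, let $R^*=\max_S R(S)$, and define

$$
\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(R^*-R(S_t)\big).
$$

Write $|\beta|=\|\beta\|_1$. We assume the following for known $k,W,\Lambda\ge1$.

- **(A1)** $r_i\in[0,1]$ and $z_i\in[-1,1]^k$.
- **(A2)** $\sum_iv_i\le W$.
- **(A3)** $\mu$ belongs to the class $\mathcal M_\Lambda$ of measures with $1/\Lambda\le\mu(\mathbb R^k)\le1$ and $\int e^{4|\beta|}d\mu\le\Lambda$.

For a probability measure $\mu\in\mathcal M_\Lambda$, (A2) holds with $W=\Lambda/p_0$ whenever a fraction $p_0$ of customers would decline the full catalogue. Theorem 4 shows that (A2) cannot be dropped, although [9] does not need it for MNL.

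The seller knows a class $\mathcal M\subseteq\mathcal M_\Lambda$ containing $\mu$, possibly $\mathcal M_\Lambda$ itself. Throughout, $T\ge3$. The letters $C,c$ denote positive constants that depend only on $(k,W,\Lambda)$ and may change from line to line. Products of vectors are coordinatewise, and $1_S$ is the indicator vector of $S$.

## 4 The revenue potential function and its properties

An example shows what is lost beyond MNL. Let $k=1$ and let $\mu$ be uniform on $\{\pm\log3\}$. Give item 1 the parameters $r_1=z_1=v_1=1$, and give every other item $r_i=1/2$ and $z_i=0$. An assortment without item 1 earns less than $1/2$. An assortment with item 1, whose other items have total attraction $u$, earns

$$
\frac12+\frac{u}{(4+u)(4+3u)}. \tag{1}
$$

This is maximized at $u=4/\sqrt3$, so the static problem contains Subset Sum. Moreover, every assortment containing item 1 and some other item is the unique optimum for some $v$ with $\sum_i v_i\le6$.

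We therefore use a potential function of many variables. For $x\in\mathbb R_+^N$ and $\nu\in\mathcal M_\Lambda$, put

$$
A_x=\sum_ir_ix_ie_i,\qquad B_x=1+\sum_ix_ie_i,\qquad
\Phi^\nu(x)=\int\frac{A_x}{B_x}\,d\nu,\qquad m_i^\nu(x)=\int\frac{e_i}{B_x}\,d\nu .
$$

We omit the superscript when $\nu=\mu$. Thus $R(S)=\Phi(1_Sv)$, and item $i\in S$ sells with probability $v_im_i(1_Sv)$.

The potential essentially depends on a few moments of $x$. Let $\psi_i\in[-1,1]^d$ list the numbers $z_i^\alpha$ and $r_iz_i^\alpha$ over all multi-indices with $|\alpha|\le\lceil\log_2T\rceil$. Then $d\le C(\log T)^k$. Define the norm

$$
[x]=\Big\|\sum_ix_i\psi_i\Big\|_\infty+\frac{\|x\|_1}{T},\qquad x\in\mathbb R^N,
$$

and note that $[x]\le2\|x\|_1$.

**Lemma 1.** *Let $\nu\in\mathcal M_\Lambda$ and $x,y\in\mathbb R_+^N$.*

*(a) The first partial derivatives of $\Phi^\nu$ and $m_i^\nu$ are bounded by $\Lambda$ in absolute value, and the second partial derivatives by $2\Lambda$.*

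*(b) The functions $\Phi^\nu$, $\partial_i\Phi^\nu$ and $m_i^\nu$ are $C$-Lipschitz in $[\cdot]$, and*
$$|\Phi^\nu(y)-\Phi^\nu(x)-\langle\nabla\Phi^\nu(x),y-x\rangle|\le C[y-x]^2 .$$

*(c) There is a constant $c_0>0$ such that, if $\|x\|_1\le4W$, then*
$$c_0\le m_i^\nu(x)\le\Lambda\qquad\text{and}\qquad\sum_jx_j|\partial_jm_i^\nu(x)|\le(1-c_0)\,m_i^\nu(x).$$

A *plan* is a vector $a\in[0,1]^N$. To *play* $a$ is to offer each item $i$ independently with probability $a_i$. Define

$$f(a)=\Phi(av),\qquad \gamma(a)=\nabla\Phi(av).$$

Call $a$ *$\eta$-fine* if $v_i\le\eta$ whenever $0<a_i<1$. The next two lemmas handle items of small attraction.

**Lemma 2.** *If $S$ is drawn by playing an $\eta$-fine plan $a$, then*
$$|\mathbb ER(S)-f(a)|\le C\eta,\qquad \big|\mathbb E[\mathbb I\{i\in S\}\,m_i(1_Sv)]-a_im_i(av)\big|\le Ca_i\eta .$$

**Lemma 3.** *There is a set $\mathcal L$ of plans, determined by $(r,z,T)$, with $\log|\mathcal L|\le C(\log T)^{2k+1}$ and the following property. For every plan $a$ and every $x\ge0$ with $\|x\|_1\le W$, some $b\in\mathcal L$ has $[(a-b)x]\le4W/T$.*

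The last lemma replaces the revenue ordering. Let

$$U(a)=\{i:\ a_i\in\{0,1\},\ (1-2a_i)\gamma_i(a)\ge4\Lambda v_i\}.$$

These are the items whose status the gradient clearly suggests reversing.

**Lemma 4.** *If $a$ is $\eta$-fine and $f(a)\ge R^*-\varepsilon$, then $\sum_{i\in U(a)}v_i\gamma_i(a)^2\le C(\varepsilon+\eta)$.*

## 5 Share inversion and regret analysis

Let $q$ be a finitely supported distribution over plans, and let $\pi=\mathbb E_{a\sim q}\,a$. Let $I$ be a set of items with $\pi_i>0$, and let $\hat s_i\ge0$, $i\in I$, be observed sales frequencies. For $\nu\in\mathcal M$, the *share equations* in the unknown $u\in\mathbb R_+^N$ are

$$
u_iM_i^\nu(u)=\hat s_i\ \ (i\in I),\qquad u_i=0\ \ (i\notin I),\qquad\text{where }M_i^\nu(u)=\mathbb E_{a\sim q}[a_im_i^\nu(au)]. \tag{2}
$$

**Lemma 5.** *If $u,u'\ge0$ have the same support and $\ell_1$ norms at most $4W$, then for $i\in I$,*
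$$\Big|\log\frac{M_i^\nu(u)}{M_i^\nu(u')}\Big|\le(1-c_0)\max_{j:\,u_j>0}\Big|\log\frac{u_j}{u'_j}\Big| .$$
*In particular, (2) has at most one solution with $\|u\|_1\le4W$.*

Call $\nu\in\mathcal M$ *admissible* if (2) has a solution $u^\nu$ with $\|u^\nu\|_1\le3W$. An admissible $\nu$ predicts the revenue

$$F_a(\nu)=\Phi^\nu(au^\nu)$$

for plan $a$. The functions $F_a$ are determined by quantities the seller knows.

We say that $\mathcal M$ has *rank at most $D$* if the following holds for every catalogue satisfying (A1) and every $(q,I,\hat s)$. There is a real linear space of functions of the admissible $\nu$, of dimension at most $D$, that approximates every $F_a$ uniformly within $1/T$.

**Lemma 6.** *The class $\mathcal M_\Lambda$ has rank at most $\exp\big(C(\log T)^{2k/(2k+1)}\big)$.*

If the rank is at most $D$, then every nonempty finite set $\mathcal A$ of plans has a *spanner*. This consists of plans $a^1,\dots,a^D\in\mathcal A$ and coefficients $\xi_j(a)\in[-1,1]$ such that

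$$
\Big|F_a(\nu)-\sum_{j=1}^D\xi_j(a)F_{a^j}(\nu)\Big|\le\frac{2D}{T}\qquad\text{for all }a\in\mathcal A\text{ and all admissible }\nu. \tag{3}
$$

To find one, take the approximants of the $F_a$, $a\in\mathcal A$, and choose among them a basis of their span with the largest absolute determinant. Cramer's rule bounds the coefficients by one. If the basis has fewer than $D$ elements, add arbitrary plans of $\mathcal A$ with zero coefficients.

The policy uses the following parameters.

- $\tau=T^{-1/2}$ is the sales frequency above which an item is treated individually.
- $L=\lceil\log(T^8d\,|\mathcal L|\,(3WT)^d)\rceil\le C(\log T)^{2k+1}$ is the confidence level.
- $K=C_1D^2L$, where $C_1$ is a sufficiently large constant.
- $\bar n=\lceil L/\tau\rceil$ is the length of each run with the full catalogue.
- $\varepsilon_\ell=2^{-\ell}$ and $n_\ell=\lceil K/(\varepsilon_\ell\tau)\rceil$ are the accuracy and the sample size of epoch $\ell$.

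> **Algorithm 1: elimination by share inversion.** Stop as soon as $T$ periods have passed.
>
> *Initialization.* Offer $\mathcal N$ for $\bar n$ periods, and let $\hat p_i$ be the fraction of them in which $i$ sells. Put $H=\{i:\hat p_i\ge\tau\}$. Let $\mathcal A_0$ consist of all plans that are $\{0,1\}$-valued on $H$ and agree with a member of $\mathcal L$ outside $H$.
>
> For $\ell=0,1,\dots$:
>
> 1. Set $q=\mathrm{Cover}(\mathcal A_\ell)$, $\pi=\mathbb E_{a\sim q}\,a$ and $I=\{i:\pi_i\ge\tau/2\}$.
> 2. In each of $n_\ell$ periods, draw $a\sim q$ and play $a1_I$. Let $\hat s_i$ be the fraction of these periods in which $i$ sells.
> 3. Choose a spanner of $\mathcal A_\ell$ for $(q,I,\hat s)$. Play each $a^j$ for $n_\ell$ periods, with average revenue $\bar R_j$. Put $\hat f(a)=\sum_j\xi_j(a)\bar R_j$.
> 4. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\hat f(a)\ge\max_{\mathcal A_\ell}\hat f-\varepsilon_\ell/8\}$.

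> **Algorithm 2: the subroutine $\mathrm{Cover}(\mathcal A)$.**
>
> 1. Let $H'=\{i\in H:a_i=1\text{ for some }a\in\mathcal A\}$. Among distributions on $\mathcal A$, let $q^H$ maximize $\sum_{i\in H'}\hat p_i\log\mathbb E_{a\sim q^H}\,a_i$. By Carathéodory's theorem, take its support to have at most $|H|+1$ plans.
> 2. Let $\mathcal R\subseteq\mathcal A$ contain one plan for each restriction to $\mathcal N\setminus H$ that occurs in $\mathcal A$. Let $q^1$ be uniform on $\mathcal R$.
> 3. For $j=1,\dots,\bar n$, offer $\mathcal N$. If item $i$ sells, put $g_j(a)=\tau a_i/(\tau+\mathbb E_{b\sim q^j}\,b_i)$. Otherwise put $g_j=0$. Set $q^{j+1}(a)\propto q^j(a)(1+g_j(a))$.
> 4. Return $\frac12q^H+\frac12\bar q$, where $\bar q=\frac1{\bar n}\sum_{j\le \bar n}q^j$.

The subroutine finds a mixture of surviving plans whose sales are informative about all surviving plans. Step 2 of Algorithm 1 uses those sales to learn linear relations among the revenues of the plans. Step 3 then measures only $D$ revenues directly.

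**Theorem 2.** *Suppose (A1)–(A3) hold and $\mu\in\mathcal M$, where $\mathcal M$ has rank at most an integer $D\ge1$. For every $N$, Algorithm 1 satisfies*
$$\mathrm{Reg}\le CD^3(\log T)^{2k+2}\sqrt T .$$
*In particular, with $\mathcal M=\mathcal M_\Lambda$,*
$$\mathrm{Reg}\le\sqrt T\,\exp\big(C(\log T)^{2k/(2k+1)}\big)=T^{1/2+o(1)} .$$

### 5.1 Proof of Theorem 2

We analyze each step as if it ran to completion. Probabilities within an epoch are conditional on the history before the step concerned. In the three lemmas below, $C$ does not depend on $C_1$.

**Lemma 7.** *We have $|H|\le1/\tau$. With probability at least $1-1/T$, $v_i\le C\hat p_i$ for all $i\in H$ and $v_i\le C\tau$ for all $i\notin H$.*

Assume this event from now on. All plans in $\mathcal A_0$ are then $C\tau$-fine.

**Lemma 8.** *In epoch $\ell$, $H'\subseteq I$. With probability at least $1-T^{-8}$, every $a\in\mathcal A_\ell$ satisfies*
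$$
\sum_{i\in I}\frac{a_iv_i}{\pi_i}\le C,\qquad\sum_{i\notin I}a_iv_i\le C\tau,\qquad\sum_{i\in H'}\frac{a_i}{\pi_i}\le\frac2\tau. \tag{4}
$$

Put $\kappa=\sqrt{L/K}=1/(D\sqrt{C_1})$. If $n_\ell\le T$, then $\tau\le\varepsilon_\ell/K$, and hence

$$
\frac1T\le\tau\le\kappa^2\varepsilon_\ell,\qquad\frac L{n_\ell\tau}\le\kappa^2\varepsilon_\ell,\qquad\sqrt{\frac L{n_\ell}}\le\kappa\varepsilon_\ell. \tag{5}
$$

The next lemma is the main estimate. It holds simultaneously for all surviving plans, of which there may be exponentially many.

**Lemma 9.** *Suppose that $C_1$ is large enough, $n_\ell\le T$, (4) holds, and $f(a)\ge R^*-\varepsilon_\ell$ for all $a\in\mathcal A_\ell$. With probability at least $1-CT^{-8}$, the true measure $\mu$ is admissible and*
$$|F_a(\mu)-f(a)|\le C\kappa\varepsilon_\ell\qquad\text{for all }a\in\mathcal A_\ell .$$

*Proof of Theorem 2.* Let $S^*$ be an optimal assortment and let $a^*$ maximize $f$ on $\mathcal A_0$. Apply Lemma 3 to $a=1_{S^*}$ and $x=1_{\mathcal N\setminus H}\,v$, obtaining $b\in\mathcal L$. The plan equal to $1_{S^*}$ on $H$ and to $b$ elsewhere lies in $\mathcal A_0$. Lemma 1(b) therefore gives $f(a^*)\ge R^*-C/T$.

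We show by induction that, outside the failure events,

$$
a^*\in\mathcal A_\ell\qquad\text{and}\qquad f(a)\ge R^*-\varepsilon_\ell\ \text{ for all }a\in\mathcal A_\ell. \tag{6}
$$

This is clear for $\ell=0$. Epoch $\ell$ can be completed only if $Dn_\ell\le T$, so assume this. Bernstein's inequality, Lemma 2 and (5) give $|\bar R_j-f(a^j)|\le C\kappa\varepsilon_\ell$ for all $j$, with probability at least $1-2T^{-7}$. Combining this with Lemma 9 and with (3) at $\nu=\mu$, we get

$$|\hat f(a)-f(a)|\le CD\kappa\varepsilon_\ell\le\varepsilon_\ell/16\qquad(a\in\mathcal A_\ell)$$

when $C_1$ is large. Hence $a^*$ survives. Every survivor has $f(a)\ge f(a^*)-\varepsilon_\ell/4\ge R^*-\varepsilon_\ell/2$, where the last inequality uses (5). This proves (6).

By (4), (6) and Lemmas 1(a) and 2, each period of Steps 2 and 3 has expected regret at most $\varepsilon_\ell+C\tau$. At most $C\log T$ epochs start, and the total failure probability is at most $C/T$. Therefore

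$$
\mathrm{Reg}\le C+C\tau T+\bar n+\sum_\ell\big(\bar n+(D+1)n_\ell\varepsilon_\ell\big)\le CDK\sqrt T\log T .
$$

This is the first bound. The second follows from Lemma 6. ∎

## 6 Improved regret for parametric tastes

In applications the taste distribution is usually given a parametric form. We consider three subclasses of $\mathcal M_\Lambda$, each with $P$ unknown parameters. In all three, the $N$ attractions remain unknown.

- *Known tastes.* The class is a single measure, and $P=0$.
- *Gaussian tastes.* The measure is a multiple of a Gaussian distribution whose covariance has all eigenvalues at least $1/\Lambda$. The mass, mean and covariance are unknown, and $P=\binom{k+2}2$.
- *Latent classes.* The measure is $\sum_{l=1}^J\lambda_l\delta_{\beta_l}$ with unknown $\lambda_l\ge0$ and $\beta_l\in[-\Lambda,\Lambda]^k$, and $P=J(k+1)$. Constants may also depend on $J$.

**Lemma 10.** *Each of these classes has rank at most $C(\log T)^P$.*

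Substituting this in Theorem 2 gives the following bound.

**Theorem 3.** *Under (A1)–(A3), for each of the three classes and every $N$, Algorithm 1 satisfies*
$$\mathrm{Reg}\le C\sqrt T\,(\log T)^{3P+2k+2}.$$

## 7 Lower bounds

For MNL, the bound of [9] has no logarithmic factor and needs no bound on $\sum_i v_i$. Both properties fail with one random coefficient.

**Theorem 4.** *Let $k=1$ and $\Lambda\ge81$. There is a universal constant $c_1>0$ for which the following hold.*

*(a) Let $W\ge2$, let $T$ be sufficiently large, and let $N\ge\log T$. There are $(r,z,v)$ satisfying (A1)–(A2) such that every policy, even one that knows $v$, has*
$$\mathrm{Reg}\ge c_1\sqrt{T\log T}$$
*for some probability measure $\mu\in\mathcal M_\Lambda$.*

*(b) Let $N\ge3$ and $W\ge9$. There are $(r,z)$ satisfying (A1) and a two-point distribution $\mu\in\mathcal M_\Lambda$ such that every policy, even one that knows $\mu$, has*
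$$\mathrm{Reg}\ge c_1\sqrt{T\min\{N,W,T\}}$$
*for some $v$ satisfying (A2).*

### 7.1 Proof of Theorem 4

We use the standard change-of-measure argument of [2]. Fix a policy and instances $0,1,\dots,J$, where $J\ge2$. Let $P_j$ be the law of the history under instance $j$. By the chain rule, $\mathrm{KL}(P_0\|P_j)$ is the expected sum, under $P_0$, of the one-period divergences.

**Lemma 11.** *Let $\mathcal S_1,\dots,\mathcal S_J$ be disjoint families of assortments. Suppose that under instance $j\ge1$ every $S\notin\mathcal S_j$ has $R(S)\le R^*-\varepsilon$. If $\frac1J\sum_j\mathrm{KL}(P_0\|P_j)\le\frac18$, then the regret on some instance is at least $\varepsilon T/4$.*

*Proof of (a).* Let $J=\lfloor(\log T)/40\rfloor$ and set $z_i=1$ for all $i$. Take $v_1=1$ and $v_2=\dots=v_J=1/J$. All further items have zero attraction and can be ignored. Put $V_j=1+(j-1)/J$ for $1\le j\le J$, and $w_m=1+m/J$ for $0\le m\le J$.

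Let $\mu_0$ be uniform on the tastes $-\log w_m$. Under $\mu_0$, item $i$ of an assortment with total attraction $V$ sells with probability $v_i/\varphi(V)$, where

$$\varphi(V)=1/\mathbb EX,\qquad X=1/(w_m+V),\qquad m\text{ uniform}.$$

We have $1+V\le\varphi(V)\le2+V$. For $V\ge1$, the derivative $\varphi'=\mathbb EX^2/(\mathbb EX)^2$ lies in $[1,3/2]$. The inequality $(\mathbb EX^2)^2\le\mathbb EX\,\mathbb EX^3$ shows that $\varphi$ is concave.

Set $r_1=\varphi(1)/3$ and $r_j=J(\varphi(V_j)-\varphi(V_{j-1}))/3$ for $j\ge2$. Then $r_1\le1$ and $1/2\ge r_2\ge\dots\ge r_J>0$. Let $\mathcal S_j$ consist of the $j$-item assortments that contain item 1. Under $\mu_0$, the best member of $\mathcal S_j$ is $\{1,\dots,j\}$, which earns exactly $1/3$. An assortment without item 1 earns at most $1/4$ under any distribution on these tastes.

To favor one family, expand in partial fractions:

$$
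g_j(V):=\prod_{l\ne j}\frac{V-V_l}{V_j-V_l}\ \prod_{m=0}^J\frac{V_j+w_m}{V+w_m}=\sum_{m=0}^J\frac{\alpha_{jm}}{V+w_m}.
$$

Here $g_j(V_l)=\mathbb I\{l=j\}$. Since $g_j(V)=O(V^{-2})$ at infinity, $\sum_m\alpha_{jm}=0$. Computing residues and using $J^n/n!\le e^J$ gives

$$|\alpha_{jm}|\le4^{2J}\,\frac{J^{J-1}}{(j-1)!\,(J-j)!}\,\frac{J^J}{m!\,(J-m)!}\le e^{7J}.$$

Let $\eta=\sqrt{J/T}/20$, and obtain $\mu_j$ from $\mu_0$ by adding $\eta\alpha_{jm}$ to atom $m$. For large $T$, this is a probability measure whose atoms all have mass at least $1/(2J+2)$. Under $\mu_j$, the assortment $\{1,\dots,j\}$ earns at least $1/3+2\eta/3$. Every assortment outside $\mathcal S_j$ earns at most $1/3$.

We bound the one-period divergence between instances $0$ and $j$ in three cases.

- On $\mathcal S_l$ with $l\ne j$, it is zero.
- On $\mathcal S_j$, only the probability of a sale changes. It starts in $[1/3,2/3]$ and moves by at most $2\eta$, so the divergence is at most $22\eta^2$ for large $T$.
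- Without item 1, it is at most $\mathrm{KL}(\mu_0\|\mu_j)\le2(J+1)^2e^{14J}\eta^2\le e^{17J}\eta^2$.

If the regret under $\mu_0$ exceeds $\sqrt{JT}$, we are done. Otherwise the expected number of periods without item 1 is at most $12\sqrt{JT}$ under $\mu_0$. Then, for large $T$,

$$\frac1J\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{22\eta^2T}J+12\sqrt{JT}\,e^{17J}\eta^2\le\frac18 .$$

Lemma 11 gives regret at least $\sqrt{JT}/120$. ∎

*Proof of (b).* Use the example of Section 4, with $J=\min\{N-1,\lfloor(W-1)/4\rfloor,T\}$. In instance $0$, items $2,\dots,J+1$ have attraction $4$ and all later items have attraction zero. In instance $j$, item $j+1$ instead has attraction $4-\eta$, where $\eta=\sqrt{J/T}\le1$.

Let $\mathcal S_j$ consist of the assortments whose items of positive attraction are exactly $1$ and $j+1$. The revenue (1) equals $1/2+1/(16+3u+16/u)$. The denominator equals $32$ at $u=4$ and has derivative at least $1$ for $u\ge3$. Hence, in instance $j$, every assortment outside $\mathcal S_j$ loses at least $\eta/1024$.

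Write $1-\eta/4=e^{-t}$, so that $t\le\eta/3$. Fix an assortment and a taste, and let $p$ be the probability that item $j+1$ sells in instance $0$. The divergence between the two choice distributions is

$$tp+\log(1-p+pe^{-t})\le pt^2/2 .$$

Mixing over tastes cannot increase divergence. The one-period divergences therefore sum over $j$ to at most $\eta^2/18$, and $\frac1J\sum_j\mathrm{KL}(P_0\|P_j)\le1/18$. Lemma 11 gives regret at least $\sqrt{JT}/4096$. ∎

## 8 Conclusion and future directions

With bounded total attraction and a fixed number of random coefficients, uncapacitated assortment planning has regret exponent $1/2$ uniformly in the number of items. Neither a threshold structure nor estimates of the individual utilities are needed.

Three questions remain. First, for general tastes, the factor multiplying $\sqrt T$ lies between $\sqrt{\log T}$ and $\exp(C(\log T)^{2k/(2k+1)})$, and we do not know whether it is polylogarithmic. Second, we do not know whether the factor $\sqrt W$ in Theorem 4(b) can be matched by an upper bound. Third, it would be useful to attain these rates in time polynomial in $N$ and $T$.

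---

# Supplementary Material

## A Proofs of technical lemmas in Section 4

### A.1 Proof of Lemma 1

Write $\varrho=A_x/B_x\in[0,1]$. We have $B_x\ge1$ and $e^{-|\beta|}\le e_i\le e^{|\beta|}$.

(a) Direct differentiation gives

$$\partial_i\varrho=\frac{e_i(r_i-\varrho)}{B_x},\qquad\partial_i\partial_j\varrho=-\frac{e_ie_j(r_i+r_j-2\varrho)}{B_x^2}.$$

The first and second derivatives of $e_i/B_x$ are $-e_ie_j/B_x^2$ and $2e_ie_je_l/B_x^3$. Integrate and use (A3).

(b) Expand $e_i(\beta)=\sum_\alpha\beta^\alpha z_i^\alpha/\alpha!$. The terms of degree above $\lceil\log_2T\rceil$ have total size at most $e^{2|\beta|}/T$. Along the segment from $x$ to $y$, the derivatives of $A$ and $B$ therefore satisfy

$$|\dot A|,\ |\dot B|\le e^{2|\beta|}\,[y-x].$$

Also $\dot\varrho=(\dot A-\varrho\dot B)/B$ and $\ddot\varrho=-2\dot\varrho\dot B/B$. So the derivatives of $\varrho$, $\partial_i\varrho$ and $e_i/B$ along the segment are at most $3e^{3|\beta|}[y-x]$ in absolute value, and $|\ddot\varrho|\le4e^{4|\beta|}[y-x]^2$. Integrating proves (b).

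(c) We have $m_i^\nu\le\Lambda$ and

$$\sum_jx_j|\partial_jm_i^\nu(x)|=m_i^\nu(x)-\int\frac{e_i}{B_x^2}\,d\nu .$$

Since $B_x\le(1+4W)e^{|\beta|}$, the last integral is at least $(1+4W)^{-2}\int e^{-3|\beta|}d\nu$. By Cauchy–Schwarz and (A3), this is at least $(1+4W)^{-2}\Lambda^{-3}$. Take $c_0=(1+4W)^{-2}\Lambda^{-4}$. ∎

### A.2 Proof of Lemma 2

Let $g$ be $\Phi$ or $m_i$, and let $X=1_Sv$. Replace the independent coordinates of $X$ by their means, one at a time. Taylor's theorem and Lemma 1(a) give

$$|\mathbb Eg(X)-g(\mathbb EX)|\le\Lambda\sum_j\mathrm{Var}(X_j)\le\Lambda W\eta .$$

This proves the first claim. For the second, assume $a_i>0$ and apply the same bound conditionally on $i\in S$. Moving coordinate $i$ from $v_i$ back to $a_iv_i$ changes $m_i$ by at most $\Lambda\eta$. ∎

### A.3 Proof of Lemma 3

Let $\Theta$ be a $1/T$-net, in the $\ell_1$ norm, of the unit $\ell_1$ ball of $\mathbb R^d$, with $|\Theta|\le(3T)^d$. For $\theta\in\Theta$, put $h^\theta_i=\mathbb I\{\langle\theta,\psi_i\rangle>0\}$. Let $\mathcal L$ consist of the plans $\sum_{j=0}^d\lambda_jh^{\theta_j}$, where $\theta_j\in\Theta$ and the $\lambda_j$ are nonnegative multiples of $1/((d+1)T)$ with sum at most one. Then $\log|\mathcal L|\le Cd^2\log T$.

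Put $y(a)=\sum_ia_ix_i\psi_i$, so that $\|y(a)\|_\infty\le W$. For $\theta'\in\Theta$, the plan $h^{\theta'}$ maximizes $\langle\theta',y(\cdot)\rangle$. If $\|\theta\|_1\le1$ and $\theta'$ is its nearest net point, it follows that

$$\langle\theta,y(a)\rangle\le\langle\theta,y(h^{\theta'})\rangle+2W/T .$$

By separation, $y(a)$ is within $\ell_\infty$ distance $2W/T$ of the convex hull of the points $y(h^{\theta'})$. Write the nearest point of the hull as a convex combination of $d+1$ of them. Rounding the weights down costs at most $W/T$. The second term of $[\cdot]$ adds at most another $W/T$. ∎

### A.4 Proof of Lemma 4

Write $\gamma=\gamma(a)$, $E=\sum_{i\in U(a)}v_i\gamma_i^2$ and $t=1/(4\Lambda W)$. Form a random plan $a'$ by reversing each coordinate $i\in U(a)$ independently with probability $t|\gamma_i|\le1$. Let $\chi_i$ indicate a reversal. By Lemma 1(a),

$$f(a')\ge f(a)+\sum_i\chi_iv_i|\gamma_i|-\Lambda\Big(\sum_i\chi_iv_i\Big)^2 .$$

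The linear term has mean $tE$. By Cauchy–Schwarz and the bound $v_i\le|\gamma_i|/(4\Lambda)$ on $U(a)$,

$$
\mathbb E\Big(\sum_i\chi_iv_i\Big)^2\le t^2\Big(\sum_{U(a)}v_i|\gamma_i|\Big)^2+t\sum_{U(a)}v_i^2|\gamma_i|\le t^2WE+\frac{tE}{4\Lambda}=\frac{tE}{2\Lambda}.
$$

Hence $\mathbb Ef(a')\ge f(a)+tE/2$. Every $a'$ is $\eta$-fine, so Lemma 2 gives $f(a')\le R^*+C\eta$. Therefore $tE/2\le\varepsilon+C\eta$. ∎

## B Proofs of technical lemmas in Section 5

### B.1 Proof of Lemma 5

By the AM–GM inequality, the path $u^{1-\theta}(u')^\theta$, $0\le\theta\le1$, has $\ell_1$ norm at most $4W$. By Lemma 1(c), the derivative of $\log M_i^\nu$ along it is at most $(1-c_0)\max_j|\log(u_j/u_j')|$ in absolute value. This proves the inequality.

Two solutions of (2) have the same support $\{i\in I:\hat s_i>0\}$. On it, $u_i/u_i'=M_i^\nu(u')/M_i^\nu(u)$, so the inequality forces $u=u'$. ∎

### B.2 Proof of Lemma 6

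We first show that $F_a$ extends holomorphically to a neighborhood whose size does not depend on $N$.

Let $\Omega=\{\beta\in\mathbb C^k:|\mathrm{Im}\,\beta|<1/2\}$. Let $\mathcal E$ be the space of holomorphic functions on $\Omega$ with

$$\|h\|:=\sup_{\beta\in\Omega}|h(\beta)|\,e^{-|\mathrm{Re}\,\beta|}<\infty .$$

A *chart* at $\nu_0$ is a family of linear functionals $\mathcal I_y$ on $\mathcal E$. It is indexed by a ball $\|y\|<r_0$ of constant radius in a complex Banach space, and has three properties.

- $\mathcal I_0h=\int h\,d\nu_0$.
- $|\mathcal I_yh|\le C\|h\|$.
- If $h_\zeta(\beta)$ is jointly holomorphic in $\beta$ and a finite-dimensional parameter $\zeta$, with $\|h_\zeta\|$ bounded, then $\mathcal I_yh_\zeta$ is holomorphic in $(\zeta,y)$.

We say that $y$ *represents* $\nu$ if $\mathcal I_yh=\int h\,d\nu$ for all $h\in\mathcal E$.

**Lemma 12.** *Given a chart at an admissible $\nu_0$, there is a constant $r>0$ with the following property. For every plan $a$, there is a holomorphic function $\tilde F_a$ on $\|y\|<r$, bounded by $C$, such that $\tilde F_a(y)=F_a(\nu)$ whenever $y$ represents an admissible $\nu$.*

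*Proof.* Let $u=u^{\nu_0}$ and let $I_+$ be its support. If $I_+$ is empty, every $F_a$ vanishes and there is nothing to prove.

Take $\zeta\in\mathbb C^{I_+}$ with $\|\zeta\|_\infty<1/2$, and put $x=aue^\zeta$ for a plan $a$. For $\beta\in\Omega$, each nonzero term $x_ie_i(\beta)$ has argument in $(-1,1)$. Hence $\mathrm{Re}\,B_x\ge1$, which gives $\|e_i/B_x\|\le1$ and $\|A_x/B_x\|\le6W$. For $i\in I_+$, define

$$Q_i(\zeta,y)=\frac{\mathbb E_{a\sim q}\big[a_i\,\mathcal I_y(e_i/B_{aue^\zeta})\big]}{M_i^{\nu_0}(u)} .$$

The numerator is at most $C\pi_i$ in modulus, and the denominator is at least $c_0\pi_i$. So $Q_i$ is holomorphic, $|Q_i|\le C$, and $Q_i(0,0)=1$.

Use the norm $\max\{\|\zeta\|_\infty,\|y\|\}$. Cauchy's estimates along complex lines, with polarization, bound the first two derivatives of $Q_i$ on a smaller ball. The bounds do not depend on the dimension. On a ball of constant radius we therefore have $|Q_i-1|\le1/2$, and $G_i=-\log Q_i$ has its first two derivatives bounded by $C$.

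At the origin, Lemma 1(c) gives $\sum_j|\partial G_i/\partial\zeta_j|\le1-c_0$. Choose a constant $r_1\le\log(4/3)$ such that this sum is at most $1-c_0/2$ whenever $\|\zeta\|_\infty,\|y\|\le r_1$. Then choose $r\le r_1$ such that $\|G(0,y)\|_\infty\le c_0r_1/2$ for $\|y\|<r$.

For such $y$, the map $G(\cdot,y)$ is a contraction of the closed ball of radius $r_1$ into itself. Its iterates from $0$ are holomorphic in $y$ and converge uniformly. The fixed point $\zeta(y)$ is thus holomorphic. Set

$$\tilde F_a(y)=\mathcal I_y(A_x/B_x),\qquad x=aue^{\zeta(y)} .$$

Suppose that $y$ represents an admissible $\nu$. Then all iterates are real, so $\zeta(y)$ is real. The fixed-point equation says that $ue^{\zeta(y)}$ solves (2) for $\nu$. Its norm is at most $4W$, so it equals $u^\nu$ by Lemma 5. ∎

**A chart for $\mathcal M_\Lambda$.** Let $\vartheta=1/(8k)$ and tile $\mathbb R^k$ by the cubes $\mathcal Q_j=\vartheta j+[-\vartheta/2,\vartheta/2)^k$, $j\in\mathbb Z^k$. The closed polydisc of radius $2\vartheta$ about $\vartheta j$ lies in $\Omega$. By Cauchy's estimates, on $\mathcal Q_j$ every $h\in\mathcal E$ has an expansion

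$$h(\beta)=e^{\vartheta|j|}\sum_\alpha h_{j,\alpha}\Big(\frac{\beta-\vartheta j}{2\vartheta}\Big)^\alpha,\qquad|h_{j,\alpha}|\le2\|h\| .$$

For $\omega=(j,\alpha)$, put $\langle\omega\rangle=1+|j|+|\alpha|$ and

$$\nu_\omega=e^{\vartheta|j|}\int_{\mathcal Q_j}\Big(\frac{\beta-\vartheta j}{2\vartheta}\Big)^\alpha d\nu .$$

By (A3), $\nu(\mathcal Q_j)\le Ce^{-4\vartheta|j|}$. Hence

$$|\nu_\omega|\le C4^{-|\alpha|}e^{-3\vartheta|j|}\le Ce^{-3\vartheta\langle\omega\rangle}, \tag{S1}$$

and $\int h\,d\nu=\sum_\omega h_\omega\nu_\omega$. Define $\mathcal I_yh=\sum_\omega h_\omega(\nu_{0,\omega}+y_\omega)$ on the unit ball of $\ell_1$. This is a chart at $\nu_0$: each $h_\omega$ is a Cauchy integral of $h$, and the sum converges uniformly when $\|h\|$ is bounded. The point $y=(\nu_\omega-\nu_{0,\omega})_\omega$ represents $\nu$ when it lies in this ball.

**Taylor expansion.** Put $\rho_\omega=ce^{-\vartheta\langle\omega\rangle}$, with $c$ so small that $\sum_\omega\rho_\omega<r$. Partition the admissible measures into groups such that any two members of a group satisfy

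$$|\nu_\omega-\nu'_\omega|\le\rho_\omega e^{-\vartheta\langle\omega\rangle}\qquad\text{for all }\omega .$$

By (S1), this is automatic once $\langle\omega\rangle$ exceeds a constant. The remaining coordinates are bounded, and there are a constant number of them. So a constant number of groups suffices.

Fix a group and a member $\nu_0$ of it. For $\nu$ in the group, put $t_\omega=(\nu_\omega-\nu_{0,\omega})/\rho_\omega$. Lemma 12 and Cauchy's estimates on the polydisc $|y_\omega|\le\rho_\omega$ give

$$
F_a(\nu)=\sum_{\mathbf m}X_{a,\mathbf m}\,t^{\mathbf m},\qquad|X_{a,\mathbf m}|\le C,\qquad|t^{\mathbf m}|\le e^{-\vartheta w(\mathbf m)}. \tag{S2}
$$

Here $\mathbf m$ ranges over finitely supported multi-indices, and $w(\mathbf m)=\sum_\omega m_\omega\langle\omega\rangle$. The expansion of $\tilde F_a$ holds first for finitely supported $t$. It extends to our $t$ by continuity in $\ell_1$ and by the absolute convergence shown next.

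At most $Cn^{2k-1}$ indices $\omega$ have $\langle\omega\rangle=n$. For $x>0$, the sum $Z(x)=\sum_{\mathbf m}e^{-xw(\mathbf m)}=\prod_\omega(1-e^{-x\langle\omega\rangle})^{-1}$ therefore satisfies

$$\log Z(x)=\sum_{l\ge1}\frac1l\sum_\omega e^{-lx\langle\omega\rangle}\le C\sum_{l\ge1}\frac{(lx)^{-2k}}l\le Cx^{-2k}.$$

The terms of (S2) with $w(\mathbf m)>w_0$ sum to at most $Ce^{-\vartheta w_0/2}Z(\vartheta/2)$ in absolute value. This is at most $1/T$ for some $w_0=C\log T$. Taking $x=w_0^{-1/(2k+1)}$, the number of remaining terms is at most

$$e^{xw_0}Z(x)\le\exp\big(Cw_0^{2k/(2k+1)}\big).$$

The monomials $t^{\mathbf m}$ are real and do not depend on $a$. Extend them by zero outside their group, and take real parts of the coefficients. Over all groups, they span the required space. ∎

### B.3 Proof of Lemma 7

Since $\sum_i\hat p_i\le1$, we have $|H|\le1/\tau$. Under the full catalogue, item $i$ sells with probability $p_i=v_im_i(v)\ge c_0v_i$. At most $\sqrt T$ items have $p_i\ge2\tau$. By the Chernoff bound, each of them has $\hat p_i\ge p_i/2$ except with probability $e^{-L/4}\le T^{-2}$. When this holds for all of them, $p_i\le2\max\{\hat p_i,\tau\}$ for every item. ∎

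### B.4 Proof of Lemma 8

*Items in $H$.* First-order optimality of $q^H$ in the direction of $a\in\mathcal A_\ell$ gives

$$\sum_{i\in H'}\frac{\hat p_ia_i}{\mathbb E_{b\sim q^H}\,b_i}\le\sum_{i\in H'}\hat p_i\le1 .$$

Hence $\sum_{i\in H'}\hat p_ia_i/\pi_i\le2$. It follows that $\pi_i\ge\hat p_i/2\ge\tau/2$ on $H'$, so $H'\subseteq I$. The third bound in (4) follows from $\hat p_i\ge\tau$. By Lemma 7, the items of $H$ contribute at most $C$ to the first sum in (4). They contribute nothing to the second.

*Items outside $H$.* We have $g_j\in[0,1]$ and $\mathbb E_{a\sim q^j}\,g_j(a)\le\tau$. The update rule gives $\prod_j(1+g_j(a))\le|\mathcal R|(1+\tau)^{\bar n}$ for $a\in\mathcal R$. Since $|\mathcal R|\le|\mathcal L|\le e^L$,

$$\sum_jg_j(a)\le2(L+\bar n\tau)\le4\bar n\tau .$$

Let $\bar g_j(a)$ be the conditional mean of $g_j(a)$ given the past. Because $e^{-g}\le1-g/2$ on $[0,1]$, the process $\exp\sum_j(\bar g_j(a)/2-g_j(a))$ is a supermartingale. With probability at least $1-|\mathcal R|e^{-L}\ge1-T^{-8}$, we thus have $\sum_j\bar g_j(a)\le10\bar n\tau$ for all $a\in\mathcal R$.

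Now $\bar g_j(a)=\tau\sum_ip_ia_i/(\tau+\mathbb E_{b\sim q^j}\,b_i)$ and $\mathbb E_{b\sim\bar q}\,b_i\le2\pi_i$. Jensen's inequality yields

$$\sum_{i\notin H}\frac{a_iv_i}{\tau+2\pi_i}\le\frac{10}{c_0}.$$

This extends to every $a\in\mathcal A_\ell$, since each agrees with a member of $\mathcal R$ outside $H$. The denominator is at most $4\pi_i$ on $I$ and at most $2\tau$ outside $I$. This completes the first two bounds in (4). ∎

### B.5 Proof of Lemma 9

Write $n=n_\ell$ and $\varepsilon=\varepsilon_\ell$. Let $S$ be the random assortment offered in a period of Step 2. Item $i\in I$ sells with probability $v_i\sigma_i$, where

$$\sigma_i=\mathbb E[\mathbb I\{i\in S\}\,m_i(1_Sv)]\in[c_0\pi_i,\Lambda\pi_i].$$

For the analysis only, define $\tilde v_i=\hat s_i/\sigma_i$ on $I$ and $\tilde v_i=0$ elsewhere. Put $\delta=\tilde v-1_Iv$, which has mean zero. We first show that $\tilde v$ predicts revenues well, and then that $u^\mu$ is close to $\tilde v$.

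**Step 1: concentration for a small set of plans.** For a fixed vector $\phi$, the quantity $\langle\phi,\tilde v\rangle$ is the average of the i.i.d. variables $\phi_{i_t}/\sigma_{i_t}$, read as zero when there is no sale. By Bernstein's inequality, with probability at least $1-2e^{-L}$,

$$
|\langle\phi,\delta\rangle|\le C\sqrt{\frac Ln\sum_{i\in I}\frac{v_i\phi_i^2}{\pi_i}}+\frac{CL}n\max_{i\in I}\frac{|\phi_i|}{\pi_i}. \tag{S3}
$$

Put two plans of $\mathcal A_\ell$ in the same *cell* if they agree outside $H$ and their vectors $\sum_ia_iv_i\psi_i$ lie in the same cube of a grid of side $1/T$. There are at most $|\mathcal L|(3WT)^d$ cells. Choose one representative of each. Let $\mathcal B$ consist of the representatives and the support of $q$. These choices do not depend on the sales used to compute $\hat s$.

Apply (S3) to the following vectors:

- the all-ones vector;
- the unit vector of each $i\in H'$;
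- for each $b\in\mathcal B$, the vector $b\gamma(b)$ and the $d$ vectors $(b_i\psi_{ij})_i$, $1\le j\le d$.

By the choice of $L$, the total failure probability is at most $CT^{-8}$. Using (4), (5) and $\pi_i\ge\tau/2$ on $I$, we obtain $\|\tilde v\|_1\le W+C\kappa\le2W$. Hence $\|\delta\|_1\le3W$. We also obtain

$$
|\delta_i|\le C\sqrt{\frac{Lv_i}{n\pi_i}}+\frac{CL}{n\pi_i}\qquad(i\in H'), \tag{S4}
$$

$$
[b\delta]\le C\kappa\varepsilon,\qquad|\langle\gamma(b),b\delta\rangle|\le C\kappa\varepsilon\qquad(b\in\mathcal B). \tag{S5}
$$

The rest of the proof is deterministic.

**Step 2: extension to all surviving plans.** Fix $a\in\mathcal A_\ell$ and let $b$ represent its cell. Then $[(a-b)v]\le C/T$, so Lemma 1(b) gives

$$\|\gamma(a)-\gamma(b)\|_\infty\le C/T. \tag{S6}$$

Let $\Delta=\{i:a_i\ne b_i\}\subseteq H'$. Each $i\in\Delta$ has $a_i=1$ or $b_i=1$. Hence (4) gives $\sum_{i\in\Delta}1/\pi_i\le4/\tau$, and $v_i\le C\pi_i$ on $\Delta$. For any numbers $g_i\in[0,\Lambda]$, Cauchy–Schwarz with (S4) and (5) gives

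$$
\sum_{i\in\Delta}g_i|\delta_i|\le C\kappa\sqrt{\varepsilon\sum_{i\in\Delta}v_ig_i^2}+C\kappa^2\varepsilon. \tag{S7}
$$

Taking $g_i=1$, we get

$$
[a\delta]\le[b\delta]+2\sum_{i\in\Delta}|\delta_i|\le C\kappa\sqrt\varepsilon. \tag{S8}
$$

This is enough for the quadratic term in Lemma 1(b). For the linear term, split $\Delta$ into $\Delta_1=\Delta\cap(U(a)\cup U(b))$ and $\Delta_2=\Delta\setminus\Delta_1$.

On $\Delta_1$, apply Lemma 4 to both $a$ and $b$. With (S6), this gives $\sum_{\Delta_1}v_i\gamma_i(b)^2\le C\varepsilon$. By (S7),

$$\sum_{i\in\Delta_1}|\gamma_i(b)\delta_i|\le C\kappa\varepsilon .$$

For $i\in\Delta_2$, the signs $1-2a_i$ and $1-2b_i$ are opposite, and $i$ lies in neither $U(a)$ nor $U(b)$. With (S6), this forces $|\gamma_i(b)|\le4\Lambda v_i+C/T$. Also $|\delta_i|\le C\kappa\varepsilon$, by (S4), (5) and $v_i\le C\pi_i$. Therefore

$$\sum_{i\in\Delta_2}|\gamma_i(b)\delta_i|\le C\kappa\varepsilon\sum_iv_i+C\|\delta\|_1/T\le C\kappa\varepsilon .$$

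Combining the two cases with (S5) and (S6),

$$|\langle\gamma(a),a\delta\rangle|\le|\langle\gamma(b),b\delta\rangle|+\sum_{i\in\Delta}|\gamma_i(b)\delta_i|+C/T\le C\kappa\varepsilon .$$

By (4), the vector $a\tilde v-av$ differs from $a\delta$ by at most $C\tau$ in $\ell_1$ norm. Lemma 1 and (S8) now give

$$
|\Phi(a\tilde v)-f(a)|\le|\langle\gamma(a),a\delta\rangle|+C\tau+C([a\delta]+\tau)^2\le C\kappa\varepsilon. \tag{S9}
$$

**Step 3: solving the share equations at $\mu$.** Let $i\in I$. Lemma 2 gives $|\sigma_i-M_i(1_Iv)|\le C\tau\pi_i$. The support of $q$ lies in $\mathcal B$, so Lemma 1(b) and (S5) give $|M_i(\tilde v)-M_i(1_Iv)|\le C\kappa\varepsilon\pi_i$. Both $\sigma_i$ and $M_i(\tilde v)$ are at least $c_0\pi_i$. Hence there is $t\le C\kappa\varepsilon$ with

$$|\log(\sigma_i/M_i(\tilde v))|\le c_0t\qquad\text{for all }i\in I .$$

For large $C_1$ we have $e^t\le3/2$. Every $u$ in the box $e^{-t}\tilde v\le u\le e^t\tilde v$ then has $\|u\|_1\le3W$. By Lemma 5, every such $u$ satisfies

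$$|\log(\sigma_i/M_i(u))|\le c_0t+(1-c_0)t=t .$$

So the continuous map $u\mapsto(\hat s_i/M_i(u))_{i\in I}=(\tilde v_i\sigma_i/M_i(u))_{i\in I}$ sends the box into itself. By Brouwer's theorem it has a fixed point, which solves (2). Thus $\mu$ is admissible and $\|u^\mu-\tilde v\|_1\le C\kappa\varepsilon$. Lemma 1(a) and (S9) finish the proof. ∎

## C Proof of the technical lemma in Section 6

*Proof of Lemma 10.* A single measure has rank at most one. For the other two classes we give charts in $(\mathbb C^P,\|\cdot\|_\infty)$.

For Gaussian tastes, (A3) bounds the mean and the covariance from above. The log-density is then a quadratic polynomial whose $P$ coefficients lie in a bounded set. Let $g_y$ be the quadratic polynomial with coefficient vector $y$, and put $\mathcal I_yh=\int he^{g_y}d\nu_0$. Since $|g_y(\beta)|\le\|y\|_\infty(1+|\beta|)^2$, this is a chart on a small ball of constant radius.

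For latent classes, write $y=(y_l,y_l')_{l\le J}$ with $y_l\in\mathbb C$ and $y_l'\in\mathbb C^k$. Put $\mathcal I_yh=\sum_l(\lambda_l+y_l)\,h(\beta_l+y_l')$, where $(\lambda_l,\beta_l)$ are the parameters of $\nu_0$. This is a chart of radius $1/(4k)$.

In both cases, fix one parameter vector for each measure. A measure with parameters near those of $\nu_0$ is represented by the difference of the two parameter vectors. With $r$ as in Lemma 12, partition the admissible measures into a constant number of groups of parameter diameter at most $r/4$.

In each group, expand $\tilde F_a$ about one member. Cauchy's estimates at radius $r/2$ bound each Taylor term of total degree $n$ by $C2^{-n}$. Truncating at degree $C\log T$ leaves an error of at most $1/T$ and keeps at most $C(\log T)^P$ monomials. ∎

## D Proof of the technical lemma in Section 7

*Proof of Lemma 11.* Let $T_j$ count the periods with $S_t\in\mathcal S_j$. Pinsker's inequality gives

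$$\mathbb E_jT_j\le\mathbb E_0T_j+T\sqrt{\mathrm{KL}(P_0\|P_j)/2}.$$

Average over $j$, using $\sum_jT_j\le T$ and Jensen's inequality. This gives $\frac1J\sum_j\mathbb E_jT_j\le T/J+T/4\le3T/4$. For some $j$, the regret on instance $j$ is therefore at least $\varepsilon(T-\mathbb E_jT_j)\ge\varepsilon T/4$. ∎

## E Concentration inequalities

We use two classical bounds.

*Bernstein's inequality.* Let $X_1,\dots,X_n$ be i.i.d. with $|X_1|\le b$ and $\mathbb EX_1^2\le\sigma^2$. For $L>0$, with probability at least $1-2e^{-L}$,

$$\Big|\frac1n\sum_{t=1}^nX_t-\mathbb EX_1\Big|\le\sqrt{\frac{2\sigma^2L}n}+\frac{2bL}n .$$

*Chernoff's bound.* If $X$ is binomial with parameters $(n,p)$, then $\Pr[X\le np/2]\le e^{-np/8}$.
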